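# Full Matching by Rounding: Valid Inference for the Effect Ratio in Any Dimension, with a Sharp Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Kreuels, May and Small (2016) proved that a studentized statistic computed from a full matching gives an asymptotically valid test for the effect ratio. Their theorem assumes that the instrument is uniformly randomized within matched sets. This is justified by exact matching, which continuous covariates rule out. For random samples, we remove the assumption in every dimension, without changing the statistic and without using outcomes in the design. The tool is an algorithm that rounds balancing weights to a full matching. The resulting estimator has the smallest variance possible for a full matching with negligible bias. This variance is at most $25/24$ times the semiparametric efficiency bound, and the constant is sharp. Finally, suppose there are $p$ covariates and that the instrument propensity score and the outcome regressions have Hölder smoothness $\alpha$ and $\beta$. Then some outcome-blind full matching with bounded sets makes the test uniformly valid if and only if $\alpha+\beta>p/2$.

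## 1. Introduction

### 1.1 Motivation: Can inexact matched sets support valid inference?

Kang et al. (2016) studied 884 Ghanaian children to learn whether malaria stunts growth. Their instrument was the sickle cell trait, which 110 of the children carried. They divided all the children into sets with similar covariates, each containing either a single carrier or a single noncarrier. Such a partition is a *full matching* (Rosenbaum, 1991; Hansen, 2004). Their target was the *effect ratio* of Baiocchi et al. (2010), which is the instrument's effect on the outcome divided by its effect on the exposure.

Their main theorem, Proposition 2 of their supplement, bounds both tails of a studentized statistic $T/S$ asymptotically by standard Normal tails. It requires bounded set sizes, moment conditions, and uniform random assignment of the instrument within each set. However, the children were matched on eleven covariates, including birth weight, so the matches could not be exact. Children in the same set may then have different chances of carrying the trait. The sets also depend on who carries it. Hence the randomization assumption can fail even when there is no unmeasured confounding.

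### 1.2 Inference after inexact matching

Later work has improved the variance estimator (Fogarty, 2018; Bai et al., 2026) and quantified the Normal approximation (Tian, Yang and Ding, 2025), while keeping uniform assignment. Work that allows inexact matches takes one of three routes.

First, one can keep the usual analysis and restrict the dimension. For optimal pair matching, Guo and Rothenhäusler (2023) proved validity with one continuous covariate. Jin (2026) proved validity for quadratic distances with up to three, and showed that the bias need not be negligible with four or more. Nearest neighbor matching faces a similar restriction (Abadie and Imbens, 2006; Viel, Truquet and Yamane, 2025).

Second, one can change the analysis. Abadie and Imbens (2011) and Lin, Ding and Han (2023) subtract a bias estimate based on outcome regression. Pimentel and Huang (2024) and Zhu et al. (2023) use unequal assignment probabilities within sets. The latter paper covers full matching and average effects, but it reweights the statistic and assumes independent assignments across sets.

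Third, one can match for aggregate balance. Wang and Zubizarreta (2023) obtain root-$N$ consistency and efficiency in this way, with matches that may reuse units and so need not partition the sample.

### 1.3 Balancing weights

Weighting estimators can be efficient in any dimension under enough smoothness (Hirano, Imbens and Ridder, 2003; Chan, Yam and Zhang, 2016), but they do not produce matched sets. A full matching also weights the units, under two rigid constraints. Its weights lie in the discrete set $\{\ldots,4/3,3/2,2,3,4,\ldots\}$. In addition, the number of units with a given weight in one arm fixes the number with a corresponding weight in the other. Hansen (2004) and Kang et al. (2016) observed that set sizes affect precision. To our knowledge, the best precision possible under these constraints has not been determined.

### 1.4 Full matching by rounding

In this paper, we show that the constraints cost no bias at the root-$N$ scale, and we compute their exact cost in variance.

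1. Any bounded, consistent balancing weights can be rounded to a full matching for which the original test is valid. A modified standard error makes the test asymptotically exact (Proposition 1).
2. The rounded matching attains a variance lower bound that holds for all consistent, outcome-blind full matchings. Its efficiency is at least $24/25$ (Proposition 2).
3. A quadratic program supplies suitable weights for any covariate distribution, with no smoothness of the propensity score (Proposition 3).
4. Over Hölder classes, validity is attainable exactly when $\alpha+\beta>p/2$ (Proposition 4).

Our algorithm uses the dependent rounding of Gandhi et al. (2006). Rounding at random while preserving totals is also the idea behind balanced sampling (Deville and Tillé, 2004). Section 2 describes the method, and the Supplementary Materials contain the formal statements and all proofs.

## 2. Methods

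### 2.1 Notation

Units $u=1,\ldots,N$ are independent draws of $(X,Z,r_0,r_1,d_0,d_1)$ from a law $P$. Here $X$ is the covariate and $Z$ is a binary instrument. The variables $r_z$ and $d_z$ are the outcome and exposure when the instrument is set to $z$. We observe $X$, $Z$, $R=r_Z$ and $D=d_Z$, and we call the units with $Z=z$ *arm* $z$. Let $e_z(x)=P(Z=z\mid X=x)$, $e=e_1$ and $\delta=E(d_1-d_0)$. The population and sample effect ratios are
$$
\lambda=\frac{E(r_1-r_0)}{\delta},\qquad \lambda_N=\frac{\sum_u(r_{1u}-r_{0u})}{\sum_u(d_{1u}-d_{0u})}.
$$
Kang et al. (2016) study $\lambda_N$. We treat both.

For a hypothesized value $\lambda_0$, put
$$
y_z=r_z-\lambda_0d_z,\qquad \mu_z(x)=E(y_z\mid X=x),\qquad \sigma_z^2(x)=\operatorname{Var}(y_z\mid X=x).
$$
Let $\tau=\mu_1-\mu_0$ and $\nu=\operatorname{Var}\tau(X)$. The null hypothesis is $H_0:E\tau(X)=0$, which means $\lambda=\lambda_0$ when $\delta\ne0$.

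A full matching has sets $i=1,\ldots,I$. Set $i$ contains $n_i$ units, of which $m_i$ are in arm 1, and $\min(m_i,n_i-m_i)=1$. A matching rule is *outcome-blind* if it uses only $(X_u,Z_u)_{u\le N}$ and independent randomness. Let $\mathcal D$ be the $\sigma$-field generated by these.

A unit in set $i$ has *matching weight* $W_u=n_i/m_i$ if $Z_u=1$, and $W_u=n_i/(n_i-m_i)$ if $Z_u=0$. The statistics of Kang et al. (2016) are
$$
V_i(\lambda_0)=\sum_{u\in i}(2Z_u-1)W_u(R_u-\lambda_0D_u),\qquad T=\frac1I\sum_iV_i,\qquad S^2=\frac{\sum_i(V_i-T)^2}{I(I-1)}.
$$
Their estimator $\hat\lambda$ solves $T(\hat\lambda)=0$.

Every matching weight belongs to the grid
$$
\mathcal W=\{n,\ n/(n-1):n=2,3,\ldots\}.
$$
The grid is closed under $a\mapsto a'=a/(a-1)$. A set has *type* $a$ if its arm 1 units have weight $a$. Its arm 0 units then have weight $a'$, and its size is $\max(a,a')$.

For a function $F$ on $\mathcal W$, let $\widetilde F$ be its piecewise linear interpolation on $(1,\infty)$. For any weights $w=(w_u)$, the imbalance of a function $f$ in arm $z$ is
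$$
\Delta_z(w,f)=\sum_{u:Z_u=z}w_uf(X_u)-\sum_{u=1}^Nf(X_u).
$$

### 2.2 Full matching algorithm

The inputs are outcome-blind weights $w_u>1$ and a nonrandom partition of the covariate space into $H$ cells. Let $k\ge2$ be the smallest integer such that every $w_u$ lies in $[1+1/k,\,1+k]$. Let $\mathcal W_k$ be the part of $\mathcal W$ in this interval. Given a probability distribution $\pi_u$ on $\mathcal W_k$ for each unit, define the *excess* of type $a$ as
$$
x_a(\pi)=a\sum_{u:Z_u=1}\pi_u(a)-a'\sum_{u:Z_u=0}\pi_u(a').\tag{1}
$$
For point masses at the weights of a full matching, every excess is zero.

**Step 1 (split).** Let $\pi_u^0$ be the distribution with mean $w_u$ supported on the two grid points adjacent to $w_u$. It is a point mass if $w_u\in\mathcal W$.

**Step 2 (repair).** Consider each $a\in\mathcal W_k$ other than the two endpoints. If $x_a(\pi^0)>0$, remove a common fraction of every arm 1 unit's mass at $a$, so that the excess becomes zero. If $x_a(\pi^0)<0$, do the same with the arm 0 mass at $a'$. Put each removed mass on the two endpoints, in the proportions that preserve its mean. Call the result $\pi$. Each $\pi_u$ still has mean $w_u$.

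**Step 3 (round).** A *block* consists of the units in one cell and one arm. Independently across blocks, draw labels $A_u\in\mathcal W_k$ with the following properties.

- (R1) $A_u$ has distribution $\pi_u$.
- (R2) In each block, the number of units labeled $a$ is the floor or the ceiling of its expectation.
- (R3) For each $a$, the indicators $1\{A_u=a\}$ have pairwise nonpositive covariances.

This is possible by Gandhi et al. (2006). Given numbers in $[0,1]$ on the edges of a bipartite graph, their polynomial-time algorithm draws binary variables with those means. The sum at every vertex is the floor or the ceiling of its mean, and edges sharing a vertex are nonpositively correlated. We apply it in each block to the graph that joins units to labels.

**Step 4 (assemble).** In each cell and for each $a$, form as many sets of type $a$ as possible from arm 1 units labeled $a$ and arm 0 units labeled $a'$. Repeat with the remaining units, ignoring cells. If $\ell$ units are still left, pool them with the members of $\ell$ existing sets. Give each unit of the pool's smaller arm its own set, and distribute the other arm among these sets as evenly as possible.

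The choices left open in Step 4 may be made in any outcome-blind way, for example to minimize distances. If a step cannot be carried out, return any full matching. Under the conditions below, this happens with probability tending to zero.

As an example, suppose a cell has four arm 1 units with weight $5/2$ and six arm 0 units with weight $5/3$, and no repair is needed. The arm 1 labels are $2,2,3,3$. The arm 0 labels are $2,2$ and four copies of $3/2$. The result is two pairs and two triples.

### 2.3 Conditions on the instrument and the weights

Unless we say otherwise, $P$ and $\lambda_0$ may change with $N$, while the constants $K$ and $k_0$ do not. We assume the following about $P$.

- (B1) $Z$ is independent of $(r_0,r_1,d_0,d_1)$ given $X$, and $1/K\le e\le1-1/K$.
- (B2) $E(y_z^4\mid X)\le K$ and $\sigma_z^2\ge1/K$ for $z=0,1$.

Write $\bar f(X)$ for the conditional mean of $f(X)$ given the cell containing $X$. We assume the following about the inputs, for $z=0,1$.

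- (W1) With probability tending to one, all $w_u$ lie in $[1+1/k_0,\,1+k_0]$, where $k_0\ge2$ is an integer.
- (W2) $\sum_u|w_u-1/e_{Z_u}(X_u)|=o_p(N)$.
- (W3) $\Delta_z(w,1)$ and $\Delta_z(w,\mu_z)$ are $o_p(\sqrt N)$.
- (W4) $H=o(N)$ and $E\{\mu_z(X)-\bar\mu_z(X)\}^2\to0$.

Condition (W4) requires no rate, which is why the dimension does not enter the rounding. For a fixed law on $\mathbb R^p$ and fixed $\lambda_0$, it follows from martingale convergence for any nested partitions that generate the Borel sets and have $H=o(N)$. Section 2.6 gives weights that satisfy (W1)–(W3).

### 2.4 Inference for effect ratio

Let $Q$ be the piecewise linear interpolation of $w^2$ on $\mathcal W$. Between adjacent grid points $a<b$,
$$
Q(w)=(a+b)w-ab=w^2+(w-a)(b-w).\tag{2}
$$
Define
$$
v=\sum_{z=0}^1E\left[e_z(X)\,Q\{1/e_z(X)\}\,\sigma_z^2(X)\right].\tag{3}
$$
Proposition 1 shows that, under $H_0$, both tails of $T/S$ are asymptotically bounded by Normal tails. This requires no assumption on the strength of the instrument. When $\delta$ is bounded away from zero, the same conclusion holds at $\lambda_N$, and $\hat\lambda$ has asymptotic variance $(v+\nu)/(N\delta^2)$.

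The test is conservative when $\nu>0$. To correct this, attach each set to the cell of its lowest-numbered member. Let $\hat\tau_i=\sum_lV_l/\sum_ln_l$, where the sums run over the sets attached to the same cell as set $i$. Put
$$
S_*^2=\frac1{I^2}\sum_i\left\{(V_i-n_i\hat\tau_i)^2+n_i\hat\tau_i^2\right\}.
$$
Then $T/S_*$ is asymptotically standard Normal under $H_0$. Related corrections for experiments appear in Fogarty (2018) and Bai, Romano and Shaikh (2022). Since $S_*^2$ is quadratic in $\lambda_0$, confidence sets are found by solving a quadratic inequality.

### 2.5 Efficiency

The semiparametric efficiency bound for $\lambda$ is $(v_0+\nu)/\delta^2$ (Hahn, 1998; Frölich, 2007), where all quantities are evaluated at $\lambda_0=\lambda$ and
$$
v_0=E\left\{\frac{\sigma_1^2(X)}{e(X)}+\frac{\sigma_0^2(X)}{1-e(X)}\right\}.
$$
Proposition 2 shows that no consistent, outcome-blind full matching can improve on $v$, and that
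$$
v_0\le v\le\tfrac{25}{24}v_0.
$$
Thus the asymptotic standard error of $\hat\lambda$ exceeds the efficient one by at most 2.1%. The loss is smaller for a rare instrument such as the sickle cell trait. If $e\le1/5$, then $25/24$ may be replaced by $121/120$.

### 2.6 Choice of weights

Our first choice is kernel balancing with a box constraint. Proposition 3 verifies (W1)–(W3) whenever $\mu_0$ and $\mu_1$ belong to the kernel's Hilbert space. The covariates may be discrete, continuous or mixed, and $e$ need only be measurable.

Our second choice lets smoothness of $e$ compensate for roughness of $\mu_z$. Proposition 4 gives one rule, depending only on $p$ and $N$, that is valid whenever $\alpha+\beta>p/2$. It also shows that every outcome-blind rule with bounded sets fails when $\alpha+\beta\le p/2$.

The threshold itself is known for general estimators. Robins et al. (2009) showed that root-$N$ estimation is impossible below it, and Liu et al. (2017) attained efficiency above it with higher order influence functions. Proposition 4 shows that an unadjusted comparison within matched sets needs no more smoothness than those estimators do.

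## 3. Summary

For random samples, the test of Kang et al. (2016) needs neither exact matching nor low dimension, provided the full matching is obtained by rounding balancing weights. The design uses every unit, has bounded sets, and is completed before any outcome is seen. It has the smallest variance available to a full matching, and it can be made valid under the weakest possible Hölder conditions.

These gains come with limits. Our probabilities refer to random sampling under overlap, whereas the original theorem conditions on a finite population, so we do not contain that theorem as a special case. We do not claim that assignment is uniform within the rounded sets, and the usual sensitivity analysis would need a separate justification. Finally, our results are asymptotic, and we report no simulations. The weights of Proposition 4, in particular, are designed to locate the threshold and require very large samples.

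## A. Supplementary Materials: Theoretical Properties of Test Statistic

Throughout, $c$ and $C$ are positive constants that do not depend on $N$, and $\Phi$ is the standard Normal distribution function.

**Proposition 1.** *Assume (B1), (B2), (W1)–(W4) and $H_0$, and use the matching of Section 2.2.*

*(i) Both $\sum_iV_i(\lambda_0)/\sqrt{N(v+\nu)}$ and $T(\lambda_0)/S_*(\lambda_0)$ converge in distribution to $\mathcal N(0,1)$.*

*(ii) For every $t>0$,*
$$
\limsup_{N\to\infty}P\left\{\frac{T(\lambda_0)}{S(\lambda_0)}\ge t\right\}\le\Phi(-t),\qquad
\limsup_{N\to\infty}P\left\{\frac{T(\lambda_0)}{S(\lambda_0)}\le-t\right\}\le\Phi(-t).
$$

*(iii) Suppose also that $|\delta|\ge1/K$ and $E(d_z^2\mid X)\le K$. Then $\sqrt N\,\delta(\hat\lambda-\lambda)/\sqrt{v+\nu}$ converges in distribution to $\mathcal N(0,1)$, and (ii) holds with $\lambda_N$ in place of $\lambda_0$.*

The proof uses two lemmas, which are proved in Section E. Lemma 1 describes the rounded weights, and Lemma 2 describes the variance estimators.

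**Lemma 1.** *Assume (B1), (B2) and (W1)–(W4).*

*(a) With probability tending to one, $\max_in_i\le k_0+2$. All but $o_p(N)$ units belong to sets contained in a single cell.*

*(b) For each fixed $F:\mathcal W\to\mathbb R$ and each uniformly bounded sequence of nonrandom functions $g$,*
$$
\frac1N\sum_{u:Z_u=z}F(W_u)g(X_u)=E\left[e_z(X)\widetilde F\{1/e_z(X)\}g(X)\right]+o_p(1).
$$

*(c) $\Delta_z(W,\mu_z)=o_p(\sqrt N)$ for $z=0,1$.*

**Lemma 2.** *Assume in addition $H_0$. Then*
$$
I^2S^2/N\ge v+2\nu-o_p(1),\qquad I^2S_*^2/N=v+\nu+o_p(1).
$$

*Proof of Proposition 1.* The quantities $v$ and $\nu$ are bounded, and $v$ is bounded away from zero. By passing to subsequences, we may assume that they converge. Put $\xi_{zu}=y_{zu}-\mu_z(X_u)$ and $\xi_u=\xi_{Z_uu}$. Then
$$
\sum_iV_i=\sum_u\tau(X_u)+\{\Delta_1(W,\mu_1)-\Delta_0(W,\mu_0)\}+\sum_u(2Z_u-1)W_u\xi_u.\tag{4}
$$

First, consider the three terms of (4), each divided by $\sqrt N$. The first is $\mathcal D$-measurable and converges to $\mathcal N(0,\nu)$. The second is $o_p(1)$ by Lemma 1(c). Given $\mathcal D$, the third is a sum of independent centered variables, by (B1). Its conditional variance is
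$$
\frac1N\sum_uW_u^2\sigma_{Z_u}^2(X_u)=v+o_p(1),\tag{5}
$$
by Lemma 1(b) with $F(w)=w^2$. Lemma 1(a) and (B2) give Lyapunov's condition. Hence its conditional characteristic function converges in probability to that of $\mathcal N(0,v)$. Conditioning on $\mathcal D$ now shows that $N^{-1/2}\sum_iV_i$ converges to $\mathcal N(0,v+\nu)$. Together with Lemma 2, this proves (i) and (ii).

Second, under the conditions of (iii) we have $\lambda_0=\lambda$. Put $V_i^D=\sum_{u\in i}(2Z_u-1)W_uD_u$. Lemma 1(b) with $F(w)=w$ and Chebyshev's inequality give
$$
\sum_iV_i^D=N\delta+o_p(N).
$$
Since $\hat\lambda-\lambda=\sum_iV_i(\lambda)/\sum_iV_i^D$, the limit for $\hat\lambda$ follows.

Finally, $\lambda_N-\lambda=\sum_u(y_{1u}-y_{0u})/\sum_u(d_{1u}-d_{0u})=O_p(N^{-1/2})$. Therefore
$$
\begin{aligned}
\sum_iV_i(\lambda_N)&=\sum_iV_i(\lambda)-\sum_u(y_{1u}-y_{0u})+o_p(\sqrt N)\\
&=\sum_u\{(2Z_u-1)W_u\xi_u-(\xi_{1u}-\xi_{0u})\}+o_p(\sqrt N).
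\end{aligned}
$$
Given $\mathcal D$, the last summands are independent and centered, with bounded fourth moments when the weights are bounded. Let $g_z=\operatorname{Cov}\{(2z-1)y_z,\,y_1-y_0\mid X\}$, so that $g_0+g_1=\operatorname{Var}(y_1-y_0\mid X)$. By (5) and Lemma 1(b), the conditional variance of the sum, divided by $N$, is
$$
\frac1N\sum_u\{W_u^2\sigma_{Z_u}^2-2W_ug_{Z_u}+g_0+g_1\}(X_u)=v-E\operatorname{Var}(y_1-y_0\mid X)+o_p(1).
$$
Thus every subsequential limit of $N^{-1/2}\sum_iV_i(\lambda_N)$ is centered Normal with variance at most $v$. By the triangle inequality,
$$
|IS(\lambda_N)-IS(\lambda)|\le|\lambda_N-\lambda|\Big\{2\sum_i(V_i^D)^2\Big\}^{1/2}=O_p(1).
$$
Lemma 2 then gives (ii) at $\lambda_N$. $\square$

## B. Supplementary Materials: Efficiency

In this section $P$ and $\lambda_0$ are fixed. Call an outcome-blind full matching rule *consistent* if $\Delta_z(W,f)=o_p(N)$ for $z=0,1$ and every $f$ in some dense subset of $L^2(P_X)$. By (4), this says that the conditional bias of $N^{-1}\sum_iV_i$ vanishes for such regression functions. No bound on set sizes is assumed. The rule of Section 2.2 is consistent by Lemma 1(b).

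**Proposition 2.** *Assume (B1) and (B2).*

*(i) For every consistent rule and every $\epsilon>0$,*
$$
P\left\{\frac1N\operatorname{Var}\Big(\sum_iV_i\,\Big|\,\mathcal D\Big)\le v-\epsilon\right\}\to0.
$$

*(ii) We have $v_0\le v\le\frac{25}{24}v_0$, and no smaller constant works for all $K$. Moreover, $v=v_0$ if and only if, almost surely, $e(X)/\{1-e(X)\}$ is an integer or the reciprocal of an integer.*

By (5), the rounded matching attains the bound in (i). The first term of (4) is the same for every matching. Hence $v+\nu$ is the smallest asymptotic variance among consistent rules for which the second term is $o_p(\sqrt N)$.

*Proof of Proposition 2.* First, the conditional variance in (i) equals $\sum_uW_u^2\sigma_{Z_u}^2(X_u)$. Let $\mathcal E$ be the event that this is at most $Nv$. On $\mathcal E$, we have $\sum_uW_u^2\le KNv$.

The function $Q$ is convex, and $Q(W_u)=W_u^2$ because $W_u\in\mathcal W$. Let $Q'$ be its right derivative. Put $g_z=\sigma_z^2Q'(1/e_z)$, which is bounded. For a unit in arm $z$, with all functions evaluated at $X_u$,
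$$
W_u^2\sigma_z^2\ge Q(1/e_z)\sigma_z^2+g_z\,(W_u-1/e_z).\tag{6}
$$
For $f$ in the dense subset, the Cauchy–Schwarz inequality gives, on $\mathcal E$,
$$
\frac1N|\Delta_z(W,g_z-f)|\le(\sqrt{Kv}+1)\Big\{\frac1N\sum_u(g_z-f)^2(X_u)\Big\}^{1/2}.
$$
The limit of the right side can be made arbitrarily small, so $1_{\mathcal E}\,\Delta_z(W,g_z)=o_p(N)$. By the law of large numbers, both $N^{-1}\sum_ug_z(X_u)$ and $N^{-1}\sum_{u:Z_u=z}(g_z/e_z)(X_u)$ converge to $Eg_z(X)$. Thus, on $\mathcal E$, the last terms of (6) sum to $o_p(N)$. The first terms on the right sum to $Nv+o_p(N)$ over both arms. This proves (i).

Second, by (2), $Q(w)\ge w^2$, with equality exactly on $\mathcal W$. This gives $v\ge v_0$ and the condition for equality. Between adjacent grid points $a<b$, the ratio $Q(w)/w^2$ is largest at $w=2ab/(a+b)$. There it equals the Kantorovich constant $(a+b)^2/(4ab)$, which increases with $b/a$.

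The ratios of adjacent grid points are $(n+1)/n$ and $n^2/(n^2-1)$ for $n\ge2$. The largest is $3/2$, which gives $25/24$ at $w=12/5$. Taking $e\equiv5/12$ and constant variances with $\sigma_0/\sigma_1\to0$ shows that the constant is sharp. $\square$

If $e\le1/5$, only ratios $b/a\le6/5$ occur. This gives the constant $121/120$ quoted in Section 2.5.

## C. Supplementary Materials: Kernel Weights

Let $\mathbb H$ be a separable reproducing kernel Hilbert space with a bounded measurable kernel, and let $\kappa(x)\in\mathbb H$ represent evaluation at $x$. Suppose that $\mathbb H$ contains the constants and is dense in $L^2(P_X)$. An example is the sum of the constants and a Sobolev space on $\mathbb R^p$ of order greater than $p/2$.

Fix an integer $k_0\ge K$. In each arm $z$, let $w$ minimize
$$
\mathcal L(w)=\sum_{u:Z_u=z}w_u^2+\|\Delta_z(w,\kappa)\|_{\mathbb H}^2\quad\text{subject to}\quad 1+1/k_0\le w_u\le1+k_0.
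$$
This quadratic program is a version of those studied by Wong and Chan (2018), Kallus (2020) and Hirshberg and Wager (2021). We verify directly the properties that we need.

**Proposition 3.** *Fix $P$ and $\lambda_0$ satisfying (B1), with $\mu_0,\mu_1\in\mathbb H$. Then these weights satisfy (W1)–(W3).*

*Proof of Proposition 3.* Condition (W1) holds by construction. Fix $z$, take all sums of weights over arm $z$, and put $w_u^*=1/e_z(X_u)$. These weights lie inside the box, at a fixed positive distance from its boundary. Also $E\|\Delta_z(w^*,\kappa)\|^2\le CN$. Hence $\mathcal L(w)\le\mathcal L(w^*)=O_p(N)$.

First, for $f\in\mathbb H$, it follows that
$$
\sum(w_u-w_u^*)f(X_u)=\Delta_z(w,f)-\Delta_z(w^*,f)=O_p(\sqrt N).
$$
Approximating $1/e_z$ by such $f$ and using the boundedness of the weights gives $\sum(w_u-w_u^*)w_u^*=o_p(N)$. Therefore
$$
\mathcal L(w)-\sum w_u^{*2}=\sum(w_u-w_u^*)^2+\|\Delta_z(w,\kappa)\|^2+o_p(N).\tag{7}
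$$

Second, fix $\epsilon>0$. Choose a finite partition into sets of positive probability such that $E\|\kappa(X)-\kappa^\circ(X)\|^2\le\epsilon$, where $\kappa^\circ$ is the conditional mean of $\kappa$ on each part. Within each part, rescale $w^*$ so that the arm $z$ weights sum to the number of units in the part. Call the result $w^\circ$. The scaling factors are $1+O_p(N^{-1/2})$. Thus $w^\circ$ is feasible with probability tending to one, and $\sum w_u^{\circ2}=\sum w_u^{*2}+o_p(N)$.

We have $\Delta_z(w^\circ,\kappa^\circ)=0$. In each part, $\sum w_u^*(\kappa-\kappa^\circ)(X_u)$ has mean zero and is $O_p(\sqrt N)$. Hence
$$
\Delta_z(w^\circ,\kappa)=\Delta_z(w^*,\kappa-\kappa^\circ)+O_p(1),\qquad E\|\Delta_z(w^*,\kappa-\kappa^\circ)\|^2\le KN\epsilon.
$$

Finally, use $\mathcal L(w)\le\mathcal L(w^\circ)$ in (7). Since $\epsilon$ is arbitrary, Markov's inequality gives
$$
\sum(w_u-w_u^*)^2+\|\Delta_z(w,\kappa)\|^2=o_p(N).
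$$
This implies (W2). It also implies (W3), because $|\Delta_z(w,f)|\le\|f\|_{\mathbb H}\|\Delta_z(w,\kappa)\|$. $\square$

## D. Supplementary Materials: Minimal Smoothness

For $s>0$, let $C^s(K)$ contain the functions on $[0,1]^p$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $K$, and whose derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $K$.

Let $\mathcal P(\alpha,\beta,K)$ contain the pairs $(P,\lambda_0)$ such that:

- (B1), (B2) and $H_0$ hold;
- $X$ has a density on $[0,1]^p$ with values in $[1/K,K]$;
- $e\in C^\alpha(K)$ and $\mu_0,\mu_1\in C^\beta(K)$.

Call a rule *stable* if there is a constant $\Lambda$ such that, along every sequence in this class, $P(\sum_in_i^2\le\Lambda N)\to1$ and $\max_in_i=o_p(\sqrt N)$. Every rule with bounded sets is stable.

**Proposition 4.** *Let $p\ge1$, $\alpha,\beta>0$ and $K\ge5$.*

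*(i) There are weights and cells, constructed without knowledge of $\alpha$, $\beta$ or $K$, that satisfy (W1)–(W4) along every sequence in $\mathcal P(\alpha,\beta,K)$ whenever $\alpha+\beta>p/2$. The rounded matching is then stable and, for every $t>0$ and either sign,*
$$
\limsup_{N\to\infty}\ \sup_{\mathcal P(\alpha,\beta,K)}P(\pm T/S\ge t)\le\Phi(-t).
$$

*(ii) If $\alpha+\beta\le p/2$, then for every stable, outcome-blind rule and every $t>0$,*
$$
\liminf_{N\to\infty}\ \sup_{\mathcal P(\alpha,\beta,K)}P(T/S\ge t)>\Phi(-t).
$$
*If $\alpha+\beta<p/2$, the left side equals one. Both statements hold even with a binary outcome, $r_1=r_0$ and $d_z=z$.*

### D.1 Sufficiency

We correct the inverse arm frequency in each cell by a polynomial whose coefficients are estimated with almost no bias. As in the higher order estimators of Liu et al. (2017), products over independent observations stand in for the powers in a Neumann series.

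*Proof of Proposition 4(i).* Let the cells be cubes of side $h=1/\lceil(N/\log^8N)^{1/p}\rceil$. Then (W4) holds. Put
$$
q=\lfloor p/2\rfloor,\qquad L=\lceil\log^2N\rceil,\qquad \alpha_*=\min(\alpha,q+1),\qquad \beta_*=\min(\beta,q+1).
$$
Since $q+1>p/2$, we have $\alpha_*+\beta_*>p/2$.

First, we define the arm 1 weights in one cell. Arm 0 is treated symmetrically. Let $M_z$ be the number of arm $z$ units in the cell, and put $M=M_0+M_1$ and $J=\lfloor M_1/4\rfloor$. If any cell has fewer than $8L$ units in either arm, set all weights to 2.

Otherwise, rescale the cell to the unit cube. Let $\phi$ be the vector of nonconstant monomials of degree at most $q$, multiplied by a constant so that $|\phi(x)-\phi(x')|\le1$. If $q=0$, this vector is empty and the correction below is zero. Take the arm 1 units in order of their indices.

- Let $\hat b$ be the mean of $\phi$ over arm 0, minus its mean over the first $J$ arm 1 units.
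- Group the next $2L$ units into pairs, and let $\zeta_l$ be the difference of $\phi$ within pair $l$. Starting from $\theta_0=0$, set
$$
\theta_l=(\mathrm{Id}-\tfrac12\zeta_l\zeta_l^\top)\theta_{l-1}+\hat b,\qquad l=1,\ldots,L.
$$
- Group the next $2J$ units into pairs. Give a unit $u$ with partner $u'$ the weight
$$
w_u=\frac M{M_1}+\frac{M_0}{2J}\theta_L^\top\{\phi(X_u)-\phi(X_{u'})\}.
$$

Every other arm 1 unit receives weight $M/M_1$. The arm 1 weights in the cell sum to $M$, so $\Delta_1(w,1)=0$. Each matrix in the recursion is a contraction, so $|\theta_L|\le L|\hat b|\le L$.

Second, condition on every unit's arm and cell. By Chernoff's bound, with probability tending to one, all cells satisfy
$$
c\log^8N\le M_z\le C\log^8N,\qquad |M_z/M-P(Z=z\mid\text{cell})|\le1/\log N.
$$
Work on this event. The covariates are conditionally independent, and those in arm $z$ of a given cell have a common law $P_z$. Write $\operatorname{Cov}_1$ for covariance under $P_1$.

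The ratio $\varrho=dP_0/dP_1$ is a bounded constant times $(1-e)/e$, and $(1-e)/e\in C^\alpha(C)$. Hence
$$
b:=E\hat b=P_0\phi-P_1\phi=\operatorname{Cov}_1(\phi,\varrho)=O(h^{\min(\alpha,1)}).
$$
By Hoeffding's inequality, $|\hat b-b|\le\log^{-3}N$ except with probability $Ce^{-c\log^2N}$. A union bound shows that $\theta_L\to0$ in probability, uniformly over cells. Therefore $\max_u|w_u-1/e_{Z_u}(X_u)|=o_p(1)$, which gives (W1) and (W2).

Third, let $G=\operatorname{Cov}_1(\phi)=E(\zeta_l\zeta_l^\top)/2$. The rescaled density of $P_1$ is bounded below, so the eigenvalues of $G$ lie in $[c,1/2]$. Put $\theta^*=G^{-1}b$. Since $\zeta_l$ is independent of $\theta_{l-1}$, we have $E\theta_l=(\mathrm{Id}-G)E\theta_{l-1}+b$. It follows that
$$
E\theta_L=\theta^*-(\mathrm{Id}-G)^L\theta^*=\theta^*+O(e^{-cL}).
$$
Let $B$ be the cell's contribution to $\Delta_1(w,\mu_1)$. The last $J$ pairs are independent of $\theta_L$, so
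$$
\begin{aligned}
EB&=M_0\{P_1\mu_1-P_0\mu_1+(E\theta_L)^\top\operatorname{Cov}_1(\phi,\mu_1)\}\\
&=-M_0\operatorname{Cov}_1(\varrho-\theta^{*\top}\phi,\ \mu_1)+O(Me^{-cL}).
\end{aligned}
$$
Up to a constant, $\varrho-\theta^{*\top}\phi$ is the residual from the $L^2(P_1)$ projection of $\varrho$ on polynomials of degree at most $q$. By Taylor's theorem, its standard deviation is at most $Ch^{\alpha_*}$. It is uncorrelated with these polynomials, and one of them is uniformly within $Ch^{\beta_*}$ of $\mu_1$ on the cell. Thus
$$
|EB|\le CM(h^{\alpha_*+\beta_*}+e^{-cL}).
$$
The sum of these bounds over cells is $o(\sqrt N)$.

Finally, adding a constant to $\mu_1$ does not change $B$. Hence $|B|\le CMLh^{\min(\beta,1)}$. The cells are conditionally independent, so the conditional variance of $\Delta_1(w,\mu_1)$ is at most
$$
CN(\log^8N)L^2h^{2\min(\beta,1)}=o(N).
$$
This proves (W3). Lemma 1(a) gives stability. Proposition 1 applies along every sequence in the class, which gives the uniform bound. $\square$

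### D.2 Necessity

Following the idea of Robins et al. (2009), we perturb $e$ and $\mu_z$ by bumps with common random signs. Outcome-blindness permits a direct calculation, which also covers the boundary case.

*Proof of Proposition 4(ii).* Fix a small $\epsilon\in(0,1)$. Let $X$ be uniform, and divide $[0,1]^p$ into cubes of side $h=1/\lceil(N/\epsilon)^{1/p}\rceil$. Let $\varphi$ be a nonzero smooth function with $0\le\varphi\le1$ and compact support in $(0,1)^p$. Let $\varphi_j$ be its rescaled copy on cube $j$. For signs $\omega_j\in\{-1,1\}$, set
$$
e=\tfrac12\Big(1+\gamma_e\sum_j\omega_j\varphi_j\Big),\qquad \mu=\tfrac12\Big(1+\gamma_\mu\sum_j\omega_j\varphi_j\Big),
$$
where $\gamma_e=c_0h^\alpha$ and $\gamma_\mu=c_0h^\beta$. Given $X$, let $r_0=r_1$ be Bernoulli with mean $\mu(X)$, independently of $Z$. Take $d_z=z$ and $\lambda_0=0$. For small enough $c_0\le1/2$, all these laws belong to the class. It suffices to bound the rejection probability when the signs are independent and uniform.

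First, let $N_j$ be the number of units in cube $j$, let $j(u)$ be the cube of unit $u$, and put $s_u=(2Z_u-1)\varphi_{j(u)}(X_u)$. The matching weights in each arm sum to $N$, so
$$
\Xi:=E\Big(\sum_iV_i\,\Big|\,\mathcal D,\omega\Big)=\frac{\gamma_\mu}2\sum_u\omega_{j(u)}W_us_u.
$$
The likelihood of the signs given $\mathcal D$ is proportional to $\prod_u(1+\gamma_e\omega_{j(u)}s_u)$. The signs are therefore conditionally independent, with
$$
E(\omega_j\mid\mathcal D)=\tanh\Big\{\sum_{u:j(u)=j}\operatorname{artanh}(\gamma_es_u)\Big\}.
$$
This equals $\gamma_es_u$ if $u$ is alone in cube $j$. It is always at most $2\gamma_eN_j$ in absolute value.

Second, let $\Gamma=\sum_jN_j^31\{N_j\ge2\}$. Let $Y$ be binomial with parameters $N-1$ and $h^p$. Then
$$
E\Gamma=NE[(1+Y)^21\{Y\ge1\}]\le4NEY^2\le8\epsilon N.
$$
Increasing functions of distinct multinomial counts are nonpositively correlated (Joag-Dev and Proschan, 1983). Hence $\operatorname{Var}\Gamma\le\sum_jEN_j^6=O(N)$, and $\Gamma\le9\epsilon N$ with probability tending to one.

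Stability gives $\sum_uW_u^2\le2\sum_in_i^2\le2\Lambda N$ with probability tending to one. Use $W_u\ge1$ for units that are alone in their cube, and the Cauchy–Schwarz inequality for the others. This gives
$$
\begin{aligned}
E(\Xi\mid\mathcal D)&\ge\frac{\gamma_e\gamma_\mu}2\Big\{\sum_us_u^2-\Gamma-2\Big(\Gamma\sum_uW_u^2\Big)^{1/2}\Big\}\\
&\ge\frac{\gamma_e\gamma_\mu N}2\Big\{\int\varphi^2-9\epsilon-2\sqrt{18\Lambda\epsilon}-o_p(1)\Big\}.
\end{aligned}
$$
Choose $\epsilon$ so that the constant in braces is positive. Since $\max_jN_j=O_p(\log N)$, we also have
$$
\operatorname{Var}(\Xi\mid\mathcal D)\le\gamma_\mu^2\max_jN_j\sum_uW_u^2=o_p(N).
$$
Thus $\Xi\ge cN^{1-(\alpha+\beta)/p}$ with probability tending to one.

Finally, put $\varsigma^2=\sum_uW_u^2/4$, which lies in $[N/4,\Lambda N/2]$ with probability tending to one. Given $(\mathcal D,\omega)$, the outcomes are independent and bounded, with variances uniformly $1/4+o(1)$. Since $\max_uW_u=o_p(\sqrt N)$, Lindeberg's theorem shows that $(\sum_iV_i-\Xi)/\varsigma$ converges to $\mathcal N(0,1)$.

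Each $V_i$ has conditional mean at most $\gamma_\mu n_i$ in absolute value, and $|V_i|\le n_i$. Hence $\sum_iV_i^2$ has conditional mean $\varsigma^2+o_p(N)$ and conditional variance at most $\sum_in_i^4=o_p(N^2)$. Also $I\ge N^2/\sum_in_i^2$ and $\sum_iV_i=o_p(N)$, so $IS/\varsigma\to1$ in probability.

It follows that the lower limit of the rejection probability is at least $\Phi(c-t)$ for some $c>0$. If $\alpha+\beta<p/2$, then $\Xi/\varsigma\to\infty$ in probability, and the rejection probability tends to one. $\square$

## E. Supplementary Materials: Proofs of Lemmas

*Proof of Lemma 1.* Work on the event in (W1), where $k\le k_0$. Let $\mathcal G$ be generated by the covariates, the instruments and the input weights.

We first record two variance bounds. For $\mathcal G$-measurable numbers $b_u$, split $b$ into positive and negative parts and use (R3). This gives
$$
\operatorname{Var}\Big(\sum_ub_u1\{A_u=a\}\,\Big|\,\mathcal G\Big)\le\frac12\sum_ub_u^2.\tag{8}
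$$
If $b$ is constant on each of the at most $2H$ blocks, then (R2) and independence across blocks give
$$
\operatorname{Var}\Big(\sum_ub_u1\{A_u=a\}\,\Big|\,\mathcal G\Big)\le\frac H2\max_ub_u^2.\tag{9}
$$

Next, we show that Step 2 changes little. Let $\psi_a$ be the piecewise linear interpolation of the indicator of $a$ on $\mathcal W$, so that $\pi_u^0(a)=\psi_a(w_u)$. The key identity is
$$
a\,s\,\psi_a(1/s)=a'(1-s)\,\psi_{a'}\{1/(1-s)\},\qquad0<s<1.\tag{10}
$$
Because $1-1/b=1/b'$, both sides are linear in $s$ between consecutive points of $\{1/b:b\in\mathcal W\}$. Both equal one at $s=1/a$ and zero at the other such points. This proves (10).

Let $x_{a,j}$ be the excess (1) restricted to cell $j$. Each $\psi_a$ is Lipschitz on compact subsets of $(1,\infty)$. By (W2), replacing every $w_u$ by $1/e_{Z_u}(X_u)$ changes $\sum_j|x_{a,j}(\pi^0)|$ by $o_p(N)$. After the replacement, the units' contributions are bounded and independent given the covariates, and they are centered by (10). The expected sum of the absolute cell totals is therefore at most $C\sqrt{NH}=o(N)$. Since $\mathcal W_{k_0}$ is finite,
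$$
\sum_{a,j}|x_{a,j}(\pi^0)|=o_p(N).\tag{11}
$$
Step 2 moves total mass at most $\sum_a|x_a(\pi^0)|$. Hence
$$
\sum_{u,a}|\pi_u(a)-\pi_u^0(a)|=o_p(N).\tag{12}
$$

To prove (a), we use that $\pi_u$ has mean $w_u$ and that $a'/a=a'-1$. These give
$$
\sum_ax_a(\pi)=\Delta_1(w,1)-\Delta_0(w,1),\qquad \sum_a\frac{x_a(\pi)}a=-\Delta_0(w,1).
$$
After Step 2, only the two endpoint excesses can be nonzero. They solve this linear system, whose determinant has absolute value $(k-1)/(k+1)\ge1/3$. By (W3), they are $o_p(\sqrt N)$.

Write $x_a(A)$ for the excess of the point masses at the labels. By (9), $x_a(A)-x_a(\pi)=O_p(\sqrt H)$. By (R2), rounding changes each $x_{a,j}$ by at most $2(k+1)$. Together with (11) and (12), these facts give
$$
\sum_a|x_a(A)|=o_p(\sqrt N),\qquad \sum_{a,j}|x_{a,j}(A)|=o_p(N).\tag{13}
$$

Consider any group of units labeled for type $a$, with excess $x$. Removing a complete set reduces the sum of labels in each arm by $\max(a,a')$, and so leaves $x$ unchanged. When no further set can be formed, one of the two sums is less than $\max(a,a')\le k+1$. At most $|x|+2(k+1)$ units then remain. By (13), $o_p(N)$ units remain after matching within cells, and $\ell=o_p(\sqrt N)$ remain after matching across cells.

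At least $(N-\ell)/(k+1)$ sets have been formed, so the final pooling is possible with probability tending to one. If $\ell>0$, the pool has between $\ell$ and $(k+1)\ell$ units in each arm. The new sets therefore have size at most $k+2$. This proves (a). It also shows that
$$
W_u=A_u\quad\text{for all but }o_p(\sqrt N)\text{ units}.\tag{14}
$$

To prove (b), apply (14), (8) and (12) in turn. They give
$$
\sum_{u:Z_u=z}F(W_u)g(X_u)=\sum_{u:Z_u=z}\widetilde F(w_u)g(X_u)+o_p(N).
$$
By (W2), we may replace $w_u$ by $1/e_z(X_u)$ at a further cost of $o_p(N)$. Chebyshev's inequality then proves (b).

To prove (c), note that $\mu_z$ is bounded by (B2). With sums over arm $z$,
$$
\begin{aligned}
\Delta_z(W,\mu_z)-\Delta_z(w,\mu_z)={}&\sum(W_u-A_u)\mu_z(X_u)+\sum(A_u-w_u)\bar\mu_z(X_u)\\
&+\sum(A_u-w_u)(\mu_z-\bar\mu_z)(X_u).
\end{aligned}
$$
The first sum is $o_p(\sqrt N)$ by (14). The other two have conditional mean zero given $\mathcal G$. By (9), the second has conditional variance $O(H)$. By (8), the third has conditional variance at most $C\sum_u(\mu_z-\bar\mu_z)^2(X_u)$. Both variances are $o_p(N)$ by (W4). Now (W3) gives (c). $\square$

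*Proof of Lemma 2.* Work on the event $\max_in_i\le k_0+2$. Put $U_i=E(V_i\mid\mathcal D)$ and $\eta_i=V_i-U_i$. Let $\bar\tau_i$ be the value of $\bar\tau$ on the cell to which set $i$ is attached.

First, the weights of each arm in set $i$ sum to $n_i$. If the set lies in one cell, it follows that
$$
U_i-n_i\bar\tau_i=\sum_{u\in i}(2Z_u-1)W_u(\mu_{Z_u}-\bar\mu_{Z_u})(X_u).
$$
The other sets contain $o_p(N)$ units and have bounded $U_i$ and $\bar\tau_i$. By (W4) and $H_0$, we have $E\bar\tau^2(X)=\nu+o(1)$, and
$$
\sum_i(U_i-n_i\bar\tau_i)^2=o_p(N),\qquad \sum_in_i\bar\tau_i^2=N\nu+o_p(N).\tag{15}
$$
Given $\mathcal D$, the $\eta_i$ are independent and centered, with bounded fourth moments. Lemma 1(b) and Chebyshev's inequality give
$$
\sum_i\eta_i^2=Nv+o_p(N),\qquad \sum_i\eta_in_i\bar\tau_i=o_p(N).\tag{16}
$$
Since $n_i\ge2$,
$$
\sum_iV_i^2=\sum_i\eta_i^2+\sum_in_i^2\bar\tau_i^2+o_p(N)\ge N(v+2\nu)-o_p(N).
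$$
By (4) and Lemma 1(c), $\sum_iV_i=O_p(\sqrt N)$. Also $I\ge N/(k_0+2)$. The first claim now follows from $I^2S^2\ge\sum_iV_i^2-(\sum_iV_i)^2/I$.

Second, let $\mathcal I_j$ be the collection of sets attached to cell $j$, and let $n_{(j)}$ be their total size. Summing over cells with $n_{(j)}>0$, the Cauchy–Schwarz inequality gives
$$
\sum_in_i(\hat\tau_i-\bar\tau_i)^2\le2\sum_i(U_i-n_i\bar\tau_i)^2+2\sum_j\frac1{n_{(j)}}\Big(\sum_{i\in\mathcal I_j}\eta_i\Big)^2.
$$
The last term has conditional mean $O(H)$, so the left side is $o_p(N)$. Because the $n_i$ are bounded, replacing $\hat\tau_i$ by $\bar\tau_i$ changes $I^2S_*^2$ by $o_p(N)$. Then (15) and (16) give $I^2S_*^2=N(v+\nu)+o_p(N)$. $\square$
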